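# Stochastic Composition Optimization with Convex Partial Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a finite-sum composition is an average of partial gradients, one for each pair of an outer and an inner component. The analysis of AsyVRSC-Distributed by Shen et al. treats these as gradients of convex functions. We ask whether this property makes composition as easy as an ordinary convex finite sum. At high accuracy it does: for $n$ components and condition number $\kappa$, we attain the rate $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ after a warm-up whose cost does not depend on $\epsilon$. The warm-up cannot be avoided, even when all partial gradients are identical. We determine the extra cost up to logarithmic factors. It is the minimum of three terms, which grow like $n$, $n^{3/4}$ and $n^{6/7}$. The method tolerates delays of order $\sqrt n$ without any sparsity.

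## 1 Introduction

We study the finite-sum form of composition optimization (Wang et al. 2017; Lian et al. 2017),

$$\min_{x\in\mathbb R^{d_1}} f(x):=\frac1{n_1}\sum_{i=1}^{n_1}F_i(G(x)),\qquad G(x):=\frac1{n_2}\sum_{j=1}^{n_2}G_j(x),\tag{1}$$

where $G_j:\mathbb R^{d_1}\to\mathbb R^{d_2}$ and $F_i:\mathbb R^{d_2}\to\mathbb R$ are smooth and $f$ is $\mu$-strongly convex. Put $n=n_1+n_2$. The gradient of $f$ is the average of the *partial gradients*

$$\nabla f_{ij}(x):=\nabla G_j(x)^T\nabla F_i(G(x)).\tag{2}$$

Despite the notation, (2) need not be a gradient. For $G_j(x)=A_jx$ and $F_i(y)=\|y\|^2/2$, its Jacobian is $A_j^T\bar A$, where $\bar A$ is the mean of the $A_j$. This matrix is usually not symmetric.

Shen et al. (2018), in the proof of their Theorem 2, use convex functions $f_{ij}$ whose gradients are (2). Their assumptions do not provide such functions. When they exist, we say that (1) has *convex partial objectives*. Then $f$ is a convex finite sum, with one obstacle: evaluating a single term requires $G(x)$, and hence a full pass over the inner data. How much does this obstacle cost?

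Ordinary convex finite sums are solved with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ queries, which is optimal for $\kappa\gtrsim n$ (Woodworth and Srebro 2016; Allen-Zhu 2017; Lan and Zhou 2018). For (1), the known factors in front of $\log(1/\epsilon)$ are larger, and their condition numbers also involve the smoothness of the separate layers. The factor is $n+\kappa^3$ for VRSC (Lian et al. 2017) and its asynchronous versions (Shen et al. 2018). Xu and Xu (2019) obtain $n+\kappa^{5/2}$ and leave lower bounds open. Zhang and Xiao (2019) obtain $n+\sqrt n\,\kappa$ for $n_1=1$, which Catalyst (Lin et al. 2015) turns into $n+n^{3/4}\sqrt\kappa$ up to logarithms.

The last bound is the optimal order for sums of nonconvex functions under average smoothness (Allen-Zhu 2018; Zhou and Gu 2019). Such sums are compositions with a linear outer function, so an improvement calls for some convexity of the components. Saddle-point methods exploit it when the $G_j$ are affine and the $F_i$ are convex (Palaniappan and Bach 2016), but convex partial objectives do not provide that structure.

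To state our answer, let $L$, $L_F$ and $L_G$ be Lipschitz constants of $\nabla f_{ij}$, $\nabla F_i$ and $\nabla G_j$. Let $B_G$ bound $\|\nabla G_j\|$, and let $\epsilon_0$ bound the initial gap. Define

$$\kappa=\frac L\mu,\qquad \ell=B_G^2L_F,\qquad M=B_GL_FL_G,\qquad \chi=\frac{M^2\epsilon_0}{\mu^3},$$

$$\Gamma(n)=\min\Big\{n\sqrt\kappa,\ \ n^{3/4}\sqrt{\ell/\mu},\ \ n^{6/7}\chi^{1/7}\Big\}.\tag{3}$$

We make three contributions.

- We solve (1) with $O((n+\sqrt{n\kappa})\log(\epsilon_0/\epsilon))+\widetilde O(n+\sqrt{n\kappa}+\Gamma(n))$ queries. The constants $B_G,L_F,L_G$ do not enter the linear rate. The proof needs only a consequence of convex partial objectives, which also holds in both applications of Shen et al.
- We prove that randomized algorithms need $\Omega(\Gamma(n_2))$ inner queries whenever this exceeds a constant number of passes. This holds even if the outer function is convex and every $\nabla f_{ij}$ equals $\nabla f$. Thus $\Gamma(n)$ is optimal up to logarithms when $n_1=O(n_2)$.
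- We show that the upper bound keeps its order under delays up to $\sqrt n$.

**Notations.** Norms are Euclidean for vectors and operator norms for derivatives. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$. We write $D_f(w,x)=f(w)-f(x)-\langle\nabla f(x),w-x\rangle$, and $\mathbb B(x,r)$ for a closed ball. The symbol $O$ hides absolute constants, and $\widetilde O$ also hides a fixed power of $\log(2+\kappa+\chi)$.

## 2 Preliminary: Queries and VRSC

An *inner query* returns $G_j(x)$ and the Jacobian $\nabla G_j(x)$. An *outer query* returns $F_i(y)$ and $\nabla F_i(y)$. A *round* is a set of queries that are all chosen before any of them is answered.

VRSC computes $G$, $\nabla G$ and $\nabla f$ at a snapshot $\tilde x$. It then estimates $G(x)$ by adding to $G(\tilde x)$ a mini-batch average of $G_j(x)-G_j(\tilde x)$. The error is of first order in $\|x-\tilde x\|$, and it becomes a bias when passed through $\nabla F_i$. This is why the analysis of Shen et al. uses mini-batches of order $\kappa^2$.

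The stored Jacobian can make this error second order. Along a path $x_0,x_1,\dots$ with $d_t=x_t-x_{t-1}$, we use $\widehat G_0=G(x_0)$ and

$$\widehat G_t=\widehat G_{t-1}+\nabla G(\tilde x)d_t+\frac1a\sum_{j\in A_t}\big[G_j(x_t)-G_j(x_{t-1})-\nabla G_j(\tilde x)d_t\big],\tag{4}$$

where $A_t$ consists of $a$ independent uniform indices. This combines the recursive estimator of Nguyen et al. (2017) with the first-order correction of Zhou et al. (2018) and Zhang and Xiao (2020).

## 3 Our Algorithms

### 3.1 The Basic Solver

For $\lambda\ge0$ and a center $c$, put

$$\phi(x)=f(x)+\tfrac\lambda2\|x-c\|^2,\qquad \sigma=\mu+\lambda,\qquad \bar L=L+\lambda.$$

Algorithm 1 minimizes $\phi$ over a ball. It is a mini-batch Katyusha method (Allen-Zhu 2017; Lan et al. 2019) driven by

$$g_t=\nabla f(\tilde x)+\lambda(x_t-c)+\frac1b\sum_{(i,j)\in B_t}\big[\nabla G_j(x_t)^T\nabla F_i(\widehat G_t)-\nabla f_{ij}(\tilde x)\big],\tag{5}$$

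where $B_t$ consists of $b$ fresh independent uniform pairs.

**Algorithm 1: Reduce$(\phi,\tilde x^0,X,Q)$**

*Input:* a ball $X$ containing $\tilde x^0$, and a sampling budget $Q>0$.

1. Set $\theta=\frac12\sqrt{\sigma/\bar L}$, $b=\lceil\min\{\sqrt n,1/\theta\}\rceil$, $a=\lceil Q/b\rceil$, $S=\lceil40/(\theta b)\rceil$ and $y_0=z_0=\tilde x^0$.
2. For each epoch $s=0,\dots,S-1$:
   - **Phase 1.** Compute $G$, $\nabla G$ and $\nabla f$ at $\tilde x=\tilde x^s$.
   - **Phase 2.** For $t=0,\dots,b-1$:
     - Set $x_t=\theta z_t+\frac1b\tilde x+(1-\theta-\frac1b)y_t$.
     - Compute $\widehat G_t$ and $g_t$ by (4) and (5).
     - Set $z_{t+1}=\arg\min_{z\in X}\{\langle g_t,z\rangle+\frac\sigma2\|z-x_t\|^2+\bar L\theta\|z-z_t\|^2\}$.
     - Set $y_{t+1}=x_t+\theta(z_{t+1}-z_t)$.
   - Set $\tilde x^{s+1}=\frac1b\sum_{t=0}^{b-1}y_t$, and then $(y_0,z_0)\leftarrow(y_b,z_b)$.
3. Return the point with the least value of $\phi$ among $\tilde x^0,\dots,\tilde x^S$.

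### 3.2 The Complete Method

Near $x^*$, Algorithm 1 can be applied to $f$ directly. Farther away, we apply it to proximal subproblems whose solutions lie in small balls. Algorithm 2 finds a suitable radius by doubling.

**Algorithm 2: Prox$(c,\lambda,\rho)$**

For each attempt $k=0,1,2,\dots$:

1. Set $r=2^k\rho$, $J=\lceil2\log_2(2^k\bar L/\lambda)\rceil$, $Q=2^{12}\min\{\ell,Mr\}^2/\sigma^2$, $w=c$ and $\gamma=\bar Lr^2/2$.
2. Repeat $J$ times:
   - Let $X=\mathbb B(c,r)$ if $2\gamma/\sigma\ge r^2$, and $X=\mathbb B(w,\sqrt{2\gamma/\sigma})$ otherwise.
   - Replace $w$ by the best output of $J+1$ independent calls of Reduce$(\phi,w,X,Q)$.
   - Halve $\gamma$.
3. If $\|\nabla\phi(w)\|\le\lambda\rho$, return $w$.

**Algorithm 3: The complete method**

*Input:* $x$ with $f(x)-f^*\le\epsilon_0$, and an accuracy $\epsilon$. Put $\epsilon_*=\epsilon_0/(1+2^{13}\kappa^2\chi)$.

1. **Warm-up.** If $\Gamma(n)=n\sqrt\kappa$, run Nesterov's method with full gradients for $\lceil\sqrt\kappa\log(2\epsilon_0/\epsilon_*)\rceil$ iterations. Otherwise set
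$$N=\big\lceil\max\{2,\sqrt{\kappa/n},\Gamma(n)/n\}\big\rceil,\qquad\lambda=\mu(N^2-1),\qquad v=x,\qquad\delta=2\epsilon_0.$$
While $\delta>\epsilon_*$, run the following *stage*. Set $\rho^2=\delta/(2N\lambda)$, repeat $2N$ times
$$c\leftarrow\frac{Nx+v}{N+1},\qquad x\leftarrow\text{Prox}(c,\lambda,\rho),\qquad v\leftarrow v+\frac1N\Big(x-v-\frac{\nabla f(x)}\mu\Big),$$
and halve $\delta$.
2. **Final part.** Repeat $\lceil\log_8(\epsilon_0/\epsilon)\rceil$ times, with $\lambda=0$:
$$x\leftarrow\text{Reduce}\big(f,\ x,\ \mathbb B(x,\|\nabla f(x)\|/\mu),\ 1\big).$$

The stages use the accelerated proximal scheme of Monteiro and Svaiter (2013). Following Kovalev and Gasnikov (2022), we choose $\lambda$ in advance and bound the total cost of the subproblems through their squared step lengths.

## 4 Theoretical Analysis

### 4.1 Upper Bound

All constants below are positive and known to the algorithm.

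**Assumption 1 (Smooth Components).** Each $\nabla F_i$ is $L_F$-Lipschitz, each $\nabla G_j$ is $L_G$-Lipschitz, and $\|\nabla G_j\|\le B_G$.

**Assumption 2 (Strong Convexity).** The function $f$ is $\mu$-strongly convex, and the initial gap is at most $\epsilon_0$.

**Assumption 3 (Partial Gradients).** For all $x$ and $w$,

$$\frac1{n_1n_2}\sum_{i,j}\|\nabla f_{ij}(w)-\nabla f_{ij}(x)\|^2\le2L\,D_f(w,x).$$

Unlike Shen et al., we do not bound $\nabla F_i$. Such a bound would make $\nabla f$ bounded, which contradicts strong convexity on $\mathbb R^{d_1}$.

**Lemma 1.** *Under Assumption 1, each of the following implies Assumption 3.*

1. *Every $\nabla f_{ij}$ is the gradient of a convex $L$-smooth function.*
2. *Every $F_i$ is convex, every function $x\mapsto\langle\nabla F_i(y),G_j(x)\rangle$ is convex and $L_0$-smooth, and $L=2\max\{\ell,L_0\}$.*

The second case covers the policy evaluation and portfolio problems of Shen et al., where the $G_j$ are affine and the $F_i$ are convex quadratics.

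In Lemmas 2–5, Assumptions 1–3 hold, $u$ is the minimizer of $\phi$, and $h=\phi-\phi(u)$. We first control the inner value.

**Lemma 2.** *If $X$ has radius $r$, then at every step of Algorithm 1,*

$$\mathbb E\|\widehat G_t-G(x_t)\|^2\le\frac{256\,r^2\min\{B_G,L_Gr\}^2}Q.$$

The resulting bias is not amplified by the momentum.

**Lemma 3.** *Algorithm 1 uses $O\big((n+Q)(1+\sqrt{L/(n\sigma)})\big)$ queries and $O(1+\sqrt{L/\sigma})$ rounds. Its output $w$ lies in $X$ and satisfies $h(w)\le h(\tilde x^0)$. If $X$ has radius $r$ and contains $u$, then*

$$\mathbb E\,h(w)\le\frac{h(\tilde x^0)}{16}+\frac{128\,r^2\min\{\ell,Mr\}^2}{\sigma Q}.\tag{6}$$

The next two lemmas show that short proximal steps are cheap and that the steps are short on average.

**Lemma 4.** *Let $\lambda\ge\mu$ and $\sigma\ge L/n$. Put $r_*=\|u-c\|$ and $\Lambda=\log(2+\kappa+r_*/\rho)$. Algorithm 2 terminates almost surely. In expectation it uses $O(\Lambda^3(1+\sqrt{L/\sigma}))$ rounds and*

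$$O\Big(\Lambda^3\Big(n+\frac{\min\{\ell^2,\ M^2(r_*^2+\rho^2)\}}{\sigma^2}\Big)\Big)\ \text{queries}.$$

**Lemma 5.** *Let $V=f(x)-f^*+\frac\mu2\|v-x^*\|^2$. If a stage starts with $V\le\delta$, then it ends with $V\le\delta/2$. The distances $r_*$ of its $2N$ calls satisfy $\sum r_*^2\le20N\rho^2$.*

Together these give the main upper bound.

**Theorem 1.** *Under Assumptions 1–3, for $0<\epsilon\le\epsilon_0/2$, Algorithm 3 returns $x$ with $\mathbb Ef(x)-f^*\le\epsilon$. Its expected number of queries is*

$$O\Big((n+\sqrt{n\kappa})\log\frac{\epsilon_0}\epsilon\Big)+\widetilde O\big(n+\sqrt{n\kappa}+\Gamma(n)\big),\tag{7}$$

*and its expected number of rounds is $O(\sqrt\kappa\log(\epsilon_0/\epsilon))+\widetilde O(\sqrt\kappa)$.*

**Corollary 1.** *Suppose that a master dispatches one query per time slot and that workers answer in any order, at most $T$ slots later. If $T\le\sqrt n$, the expected running time of Algorithm 3 is still bounded by (7).*

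Indeed, the master can wait for each round to finish, which adds at most $T$ slots per round. The iterates do not depend on the order of the answers. When $T$ is proportional to the number of workers, the bound therefore gives linear speedup with up to order $\sqrt n$ workers.

### 4.2 Lower Bound

We construct a chain of $N$ hidden directions. The outer function reveals the next direction only when queried near the true inner value, and locating that value takes half a pass over the inner data.

We borrow flat chain links from Woodworth and Srebro (2016), and random rotation with soft projection from Carmon et al. (2020). Chains whose links each require many component queries also appear in recent bounds for nonconvex finite sums (Peng et al. 2026; Zhou 2026). In our instances, the partial gradients have no variance at all.

**Lemma 6.** *There is an absolute constant $C\ge1$ with the following property. For all integers $n_2\ge2$, $N\ge1$, $q\ge0$ and all $\alpha\in(0,1]$, there is a random instance of (1), with all $F_i$ equal to one convex function $F$, such that:*

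1. *$\|\nabla G_j\|\le C$, $\nabla G_j$ is $C\alpha$-Lipschitz, and $\nabla F$ is $(C\sqrt{n_2}/\alpha)$-Lipschitz.*
2. *$\nabla f_{ij}=\nabla f$ for all $i,j$.*
3. *$f$ is $C$-smooth and $(72N^2)^{-1}$-strongly convex, and $f(0)-f^*\le3N$.*
4. *Any randomized algorithm making fewer than $N\lfloor n_2/2\rfloor$ inner queries and at most $q$ outer queries has final gap at least $N/4$ with probability at least $3/4$.*

Rescaling gives a bound for arbitrary values of the constants.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Fix $n_1\ge1$, $n_2\ge2$, $q\ge0$ and positive $\mu,L,L_F,L_G,B_G,\epsilon_0$ with $\Gamma(n_2)\ge C_0n_2$. In sufficiently high dimension there is a random instance satisfying Assumptions 1–3, with convex outer functions and $\nabla f_{ij}=\nabla f$ for all $i,j$, that is hard in the following sense. Any randomized algorithm making at most $c_0\Gamma(n_2)$ inner queries and at most $q$ outer queries has final gap at least $\epsilon_0/12$ with probability at least $3/4$.*

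By Markov's inequality, the same order of bound holds for the expected number of queries when $\epsilon\le\epsilon_0/48$. Also $\Gamma(n)\le(n/n_2)\Gamma(n_2)$. So for $n_1=O(n_2)$, the term $\Gamma(n)$ in (7) is either $O(n)$ or necessary. The first term of (7) is the optimal rate for ordinary convex sums recalled in Section 1. When $\ell\ge L$, sums of $n_1$ terms are the special case $G_j(x)=B_Gx$.

As an illustration, let all constants other than $\mu$ be of order one, and let $n_1=O(n_2)$. Then

$$\Gamma(n)\asymp\min\{n^{3/4}\kappa^{1/2},\ n^{6/7}\kappa^{3/7}\},$$

with a change of regime at $\kappa=n^{3/2}$. For $\sqrt n\ll\kappa\ll n^5$, reducing the initial gap by a constant factor is strictly harder than for an ordinary convex sum.

The exponent has an informal explanation. By Lemma 2, a budget of $n$ queries gives gradients with bias about $Mr^2/\sqrt n$ over a distance $r$. This is the accuracy of a quadratic Taylor model when the Hessian is $(M/\sqrt n)$-Lipschitz. With $R=\sqrt{\epsilon_0/\mu}$, the last term of (3) equals $n\,(MR/(\mu\sqrt n))^{2/7}$, and $2/7$ is the exponent of optimal second-order methods (Monteiro and Svaiter 2013; Arjevani et al. 2019).

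## 5 Conclusion

Convex partial objectives give composition problems the linear rate of ordinary convex finite sums. The unknown inner value costs an additional $\Gamma(n)$ queries, up to logarithms, and this cost remains when the partial gradients coincide. We have not determined the logarithmic factors of the warm-up. When $n_1\gg n_2$, a gap also remains between $\Gamma(n)$ and $\Gamma(n_2)$ in the total query count.

## Appendix A: Some Basic Facts

We use the following standard facts (Nesterov 2004).

- If $\varphi$ is convex and $L$-smooth, then
$$\|\nabla\varphi(w)-\nabla\varphi(x)\|^2\le2L\,D_\varphi(w,x).\tag{8}$$
- If $\varphi$ is $m$-strongly convex and $z$ minimizes it over a convex set $X$, then
$$\varphi(u)\ge\varphi(z)+\tfrac m2\|u-z\|^2\quad\text{for all }u\in X.\tag{9}$$
- After $k$ iterations, Nesterov's method has gap at most $2\epsilon_0(1-\kappa^{-1/2})^k$.

By Jensen's inequality, Assumption 3 gives (8) for $f$. Adding the same inequality with $x$ and $w$ exchanged and applying Cauchy–Schwarz shows that $f$ is $L$-smooth. Hence $\phi$ is $\bar L$-smooth and $\sigma$-strongly convex.

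## Appendix B: Proofs for Section 4.1

**Proof of Lemma 1.** In the first case, average (8) over the $f_{ij}$.

In the second case, put $p_i=\nabla F_i(G(x))$ and write

$$\nabla f_{ij}(w)-\nabla f_{ij}(x)=\nabla G_j(w)^T\big(\nabla F_i(G(w))-p_i\big)+\big(\nabla G_j(w)-\nabla G_j(x)\big)^Tp_i.$$

By (8), its squared norm is at most

$$4\ell\,D_{F_i}(G(w),G(x))+4L_0\,D_{\langle p_i,G_j\rangle}(w,x).$$

Both divergences are nonnegative, and their averages over $(i,j)$ add up to $D_f(w,x)$. ∎

**Proof of Lemma 2.** We have $\theta\le1/2$, $b\ge2$ and $\theta b\le3/2$. All iterates are therefore convex combinations of points of $X$. Within an epoch,

$$x_{t+1}-x_t=\theta(z_{t+1}-y_{t+1})+\tfrac1b(\tilde x-y_{t+1})+\theta(z_{t+1}-z_t),$$

so $\|d_t\|\le2r(2\theta+1/b)\le8r/b$.

On $X$ we have $\|\nabla G_j(\cdot)-\nabla G_j(\tilde x)\|\le2\min\{B_G,L_Gr\}$. Each bracket in (4) thus has norm at most $16r\min\{B_G,L_Gr\}/b$.

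The point $x_t$ is determined before $A_t$ is drawn. Hence $\widehat G_t-G(x_t)$ is a sum of at most $b$ martingale differences, each with second moment at most $256r^2\min\{B_G,L_Gr\}^2/(ab^2)$. The claim follows from $ab\ge Q$. ∎

**Proof of Lemma 3.** An epoch takes $O(n+ab+b^2)=O(n+Q)$ queries and $O(b)$ rounds. Moreover,

$$S=O\Big(1+\frac1{\theta\sqrt n}\Big),\qquad Sb=O(1/\theta),\qquad \frac1\theta\le2\sqrt{1+L/\sigma}.$$

This gives the costs. The output lies in $X$, and $h(w)\le h(\tilde x^0)$ by step 3.

To prove (6), let $\bar g_t$ be (5) with $G(x_t)$ in place of $\widehat G_t$. Put $e_t=g_t-\bar g_t$ and $\xi_t=\bar g_t-\nabla\phi(x_t)$. Since $\|e_t\|\le B_GL_F\|\widehat G_t-G(x_t)\|$, Lemma 2 gives

$$\mathbb E\|e_t\|^2\le\mathcal E:=256\,r^2\min\{\ell,Mr\}^2/Q.$$

Conditionally on the past, $\xi_t$ has mean zero. By Assumption 3 and $D_f\le D_\phi$, its conditional second moment satisfies

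$$\mathbb E_t\|\xi_t\|^2\le\frac{2\bar L}bD_\phi(\tilde x,x_t).\tag{10}$$

Let $l$ be the linearization of $\phi$ at $x_t$. Since $y_{t+1}=\theta z_{t+1}+\frac1b\tilde x+(1-\theta-\frac1b)y_t$, smoothness and convexity give

$$\phi(y_{t+1})\le\theta\,l(z_{t+1})+\frac{\phi(\tilde x)-D_\phi(\tilde x,x_t)}b+\Big(1-\theta-\frac1b\Big)\phi(y_t)+\frac{\bar L\theta^2}2\|z_{t+1}-z_t\|^2.\tag{11}$$

Strong convexity gives

$$l(z_{t+1})\le\phi(u)-\tfrac\sigma2\|u-x_t\|^2+\langle g_t-\xi_t-e_t,\ z_{t+1}-u\rangle.$$

Applying (9) to the definition of $z_{t+1}$ gives

$$\langle g_t,z_{t+1}-u\rangle\le\tfrac\sigma2\|u-x_t\|^2-\tfrac\sigma2\|u-z_{t+1}\|^2+\bar L\theta\big(\|u-z_t\|^2-\|u-z_{t+1}\|^2-\|z_{t+1}-z_t\|^2\big).$$

Substitute both bounds into (11), and use

$$-\langle e_t,z_{t+1}-u\rangle-\tfrac\sigma2\|u-z_{t+1}\|^2\le\frac{\|e_t\|^2}{2\sigma},\qquad
-\theta\langle\xi_t,z_{t+1}-z_t\rangle-\frac{\bar L\theta^2}2\|z_{t+1}-z_t\|^2\le\frac{\|\xi_t\|^2}{2\bar L}.$$

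The remaining term $\langle\xi_t,z_t-u\rangle$ has mean zero. By (10), the divergence in (11) absorbs $\|\xi_t\|^2/(2\bar L)$ in expectation. With $Z_t=\bar L\theta^2\|u-z_t\|^2=\frac\sigma4\|u-z_t\|^2$, we obtain

$$\mathbb E[h(y_{t+1})+Z_{t+1}]\le\mathbb E\Big[\Big(1-\theta-\frac1b\Big)h(y_t)+\frac{h(\tilde x)}b+Z_t\Big]+\frac{\theta\mathcal E}{2\sigma}.$$

Summing over epoch $s$ and using the convexity of $h$,

$$\mathbb E\big[h(y_b)+Z_b+(1+\theta b)h(\tilde x^{s+1})\big]\le\mathbb E\big[h(y_0)+Z_0+h(\tilde x^s)\big]+\frac{\theta b\,\mathcal E}{2\sigma}.$$

Initially $y_0=\tilde x^0$ and $Z_0\le h(\tilde x^0)/2$. Summing over the epochs therefore yields

$$\frac1S\sum_{s=1}^S\mathbb E\,h(\tilde x^s)\le\frac{5\,h(\tilde x^0)}{2\theta bS}+\frac{\mathcal E}{2\sigma}.$$

Since $\theta bS\ge40$, this proves (6). ∎

**Proof of Lemma 4.** Consider an attempt with $r\ge r_*$. It starts with $h(w)\le\gamma$ by smoothness.

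Whenever $h(w)\le\gamma$, the ball $X$ contains $u$ and has radius $\min\{r,\sqrt{2\gamma/\sigma}\}$. It always contains $w$, because all uses of $\mathbb B(c,r)$ come first. By (6) and the choice of $Q$, each call has expected gap at most $\gamma/16+\gamma/16$. Its gap thus exceeds $\gamma/2$ with probability at most $1/4$.

The invariant $h(w)\le\gamma$ therefore survives all $J$ halvings, except with probability at most $J4^{-(J+1)}\le1/16$. When it survives, (8) gives

$$\|\nabla\phi(w)\|^2\le2^{-J}\bar L^2r^2\le\lambda^2\rho^2,$$

and the attempt succeeds.

Let $k_0$ be the first $k$ with $2^k\rho\ge r_*$. Then $k_0=O(\Lambda)$ and $2^{k_0}\rho\le\max\{\rho,2r_*\}$. Attempt $k$ makes $O((\Lambda+k)^2)$ calls. Since $\sigma\ge L/n$, each call costs $O(n+Q)$ queries and $O(1+\sqrt{L/\sigma})$ rounds.

The budget $Q$ is nondecreasing and grows by a factor of at most $4$ per attempt. Attempt $k_0+i$ is reached with probability at most $16^{-i}$. Summing over the attempts proves the lemma. ∎

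**Proof of Lemma 5.** Consider one step $(x,v)\to(x^+,v^+)$, and put $\beta=1/N$ and $g=\nabla f(x^+)$. Expanding the square and using the convexity of $\|\cdot\|^2$,

$$\begin{aligned}\tfrac\mu2\|v^+-x^*\|^2\le{}&(1-\beta)\tfrac\mu2\|v-x^*\|^2+\beta\Big[\tfrac\mu2\|x^+-x^*\|^2-\langle g,x^+-x^*\rangle\Big]\\&+\beta(1-\beta)\langle g,x^+-v\rangle+\frac{\beta^2}{2\mu}\|g\|^2.\end{aligned}$$

The bracket is at most $f^*-f(x^+)$, and $f(x^+)\le f(x)+\langle g,x^+-x\rangle$. Also $(1+\beta)c=x+\beta v$ and $\beta^2/\mu=(1-\beta^2)/\lambda$. Hence

$$V^+\le(1-\beta)V+(1-\beta^2)\Big[\langle g,x^+-c\rangle+\frac{\|g\|^2}{2\lambda}\Big].$$

The last bracket equals $\|\nabla\phi(x^+)\|^2/(2\lambda)-\frac\lambda2\|x^+-c\|^2$. The stopping test of Algorithm 2 and $N\ge2$ then give

$$V^+\le\Big(1-\frac1N\Big)V+\frac\delta{4N}-\frac{3\lambda}8\|x^+-c\|^2.\tag{12}$$

After $2N$ steps, $V\le(e^{-2}+1/4)\delta\le\delta/2$.

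Summing (12) gives $\sum\|x^+-c\|^2\le4\delta/\lambda=8N\rho^2$. Since $\|x^+-u\|\le\lambda\rho/\sigma\le\rho$, it follows that $\sum r_*^2\le16N\rho^2+4N\rho^2$. ∎

**Proof of Theorem 1.** If $\Gamma(n)=n\sqrt\kappa$, Nesterov's method reaches gap $\epsilon_*$ with $\widetilde O(\Gamma(n))$ queries and $\widetilde O(\sqrt\kappa)$ rounds.

Otherwise $N=O(\sqrt\kappa)$, $\sigma=\mu N^2\ge L/n$ and $\lambda\ge3\sigma/4\ge\mu$. Initially $V\le2\epsilon_0$. By Lemma 5, the warm-up reaches gap at most $\epsilon_*$ after $\widetilde O(1)$ stages, and every call has $r_*/\rho\le\sqrt{20N}$.

Each $r_*$ is determined before its call, and the bound on $\sum r_*^2$ holds almost surely. Moreover $N\rho^2\le\epsilon_0/\lambda$. By Lemma 4, the expected number of queries in a stage is

$$\widetilde O\Big(nN+\frac{\min\{N\ell^2,\ M^2N\rho^2\}}{\mu^2N^4}\Big)=\widetilde O\Big(nN+\min\Big\{\frac{(\ell/\mu)^2}{N^3},\ \frac\chi{N^6}\Big\}\Big).$$

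Since $N\ge\Gamma(n)/n$, we have $nN^4\ge(\ell/\mu)^2$ or $nN^7\ge\chi$. The stage therefore costs $\widetilde O(nN)=\widetilde O(n+\sqrt{n\kappa}+\Gamma(n))$ queries. It takes $\widetilde O(N(1+\sqrt\kappa/N))=\widetilde O(\sqrt\kappa)$ rounds.

In the final part, $h=f-f^*$ never increases, so $h(x)\le\epsilon_*$ throughout. The ball contains $x^*$ by strong convexity, and its radius satisfies $r^2\le2Lh(x)/\mu^2$ by (8). The last term of (6) is thus at most

$$\frac{512\,\kappa^2M^2h(x)^2}{\mu^3}\le\frac{512\,\kappa^2\chi\,\epsilon_*}{\epsilon_0}\,h(x)\le\frac{h(x)}{16}.$$

Each call divides the expected gap by at least $8$, using $O(n+\sqrt{n\kappa})$ queries and $O(\sqrt\kappa)$ rounds. ∎

## Appendix C: Proofs for Section 4.2

**Proof of Lemma 6.**

*Construction.* Fix two $C^\infty$ functions on $\mathbb R$:

- a convex $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$;
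- a function $\tau$ with values in $[0,1]$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.

Note that $\max\{0,t-2\}\le\psi(t)\le\max\{0,t\}$.

Put $\rho=\alpha/\sqrt{n_2}\le1$ and $\mu_0=1/(72N^2)$. We choose $\eta>0$ sufficiently small in terms of $N$ and $\alpha$, then $\zeta>0$ sufficiently small, and finally $d=d_1$ sufficiently large.

Define $P(x)=x/\sqrt{1+\eta^2\|x\|^2}$. Direct differentiation gives $\|P\|\le1/\eta$, $\|\nabla P\|\le1$ and $\|\nabla^2P\|\le6\eta$.

Draw a uniformly random orthonormal family $u_1,\dots,u_N\in\mathbb R^d$. Independently, draw independent uniform unit vectors $s_{kj}\in\mathbb R^d$ for $k\le N$ and $j\le n_2$. For $p\in\mathbb R^d$, set

$$z_0(p)=3N,\qquad z_k(p)=\langle u_k,P(p)\rangle\quad(1\le k\le N).$$

Let $y$ have blocks $y_{kj}\in\mathbb R^d$. Write $y_k=(y_{kj})_j$, and define the $k$-th *key* as $y_k^*=(\alpha s_{kj}/n_2)_j$.

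Let $H_j(p)$ have block $(k,j)$ equal to $\alpha\,\tau(z_{k-1}(p))\,s_{kj}$ for each $k$, and all other blocks zero. The mean $H$ of the $H_j$ has $k$-th part $\tau(z_{k-1})y_k^*$. Define

$$\vartheta(p)=\|p\|^2+\|H(p)\|^2=\|p\|^2+\rho^2\sum_{k=1}^N\tau(z_{k-1})^2,$$

$$\pi_k=1-\tau\Big(\frac{\|y_k-y_k^*\|}\rho\Big)\Big(1-\tau\Big(\frac{|z_k|}\rho\Big)\Big),\qquad \Psi(p,y)=\sum_{k=1}^N\psi(z_{k-1}-\pi_kz_k),$$

where $z_k=z_k(p)$. The instance is

$$G_j(x)=\big(x,\ P(x),\ H_j(P(x)),\ -\zeta\,\vartheta(P(x))\big),$$

$$F(x,p,y,t)=\mu_0\|x\|^2+\Psi(p,y)+K\big(\|p\|^2+\|y\|^2+t/\zeta\big),$$

with $K$ chosen next.

*Part 1.* We have $(1-\pi_k)z_k=\rho\,\omega(z_k/\rho,(y_k-y_k^*)/\rho)$, where

$$\omega(t,v)=t\,(1-\tau(|t|))\,\tau(\|v\|).$$

The first two derivatives of $\omega$ are bounded by absolute constants. As a function of $(z_{k-1},z_k,y_k)$, each term of $\Psi$ thus has gradient $O(1)$ and Hessian $O(1/\rho)$.

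Every variable occurs in at most two terms. The sum therefore has gradient $O(\sqrt N)$ and Hessian $O(1/\rho)$ in $(z,y)$. Composing with $z(p)$ adds $O(\eta\sqrt N)$ to the Hessian. So we can take $K=O(1/\rho)$ with $K\ge\|\nabla^2\Psi\|$. Then $F$ is convex and $O(1/\rho)$-smooth.

The map $H_j$ is $\alpha$ times an isometric image of $(\tau(z_{k-1}))_k$, so its first two derivatives are $O(\alpha)$. The first two derivatives of $\vartheta\circ P$ are bounded in terms of $N$ and $\eta$ alone. Choose $\zeta$ so that those of $\zeta\,\vartheta\circ P$ are at most $\alpha$. With $\eta\le\alpha$, part 1 follows.

*Part 2.* Put $\Phi(z)=\sum_k\psi(z_{k-1}-z_k)$. We claim that $\Psi=\Phi\circ z$ in a neighborhood of every point $(p,H(p))$. Fix $k$.

- If $z_{k-1}\ge1/2$ at the point, then $y_k=y_k^*$ there, and $\pi_k=1$ nearby.
- If $z_{k-1}<1/2$, this remains true nearby. At such points, either $|z_k|\ge\rho/2$ and $\pi_k=1$, or $|z_k|<1/2$ and both $\psi(z_{k-1}-\pi_kz_k)$ and $\psi(z_{k-1}-z_k)$ vanish.

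This proves the claim. It follows that $\nabla_y\Psi(p,H(p))=0$ and

$$f(x)=\mu_0\|x\|^2+\Phi(z(P(x))).\tag{13}$$

For every $j$ we have $\nabla H_j^TH=\rho^2\sum_k\tau(z_{k-1})\nabla_p[\tau(z_{k-1})]$, so $2p+2\nabla H_j^TH=\nabla\vartheta$. With $p=P(x)$, this gives

$$\nabla G_j(x)^T\nabla F(G(x))=2\mu_0x+\nabla P(x)^T\big[\nabla(\Phi\circ z)(p)+K(2p+2\nabla H_j^TH-\nabla\vartheta)\big]=\nabla f(x).$$

*Part 3.* The function $\Phi$ is convex, with gradient $O(\sqrt N)$ and Hessian $O(1)$. The map $z\circ P$ has first derivative at most $1$ and second derivative at most $12\eta$. By (13), the eigenvalues of $\nabla^2f$ lie between $2\mu_0-O(\eta\sqrt N)\ge\mu_0$ and $O(1)$. Also $f\ge0$ and $f(0)=\psi(3N)\le3N$.

*Part 4.* We have $P(P(x))=x/\sqrt{1+2\eta^2\|x\|^2}$. For small $\eta$, there is therefore a point $x$ with $P(P(x))=3N\sum_ku_k$ and $\|x\|^2\le18N^3$. There $\Phi=0$, so $f^*\le N/4$. On the other hand,

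$$\Phi(z)\ge\sum_k(z_{k-1}-z_k-2)=N-z_N.$$

Hence

$$z_N(P(x))\le1/2\quad\Longrightarrow\quad f(x)-f^*\ge N/4.\tag{14}$$

Put $\nu=\lfloor n_2/2\rfloor$. After $t$ inner queries, say that the algorithm is at *level* $m=\lfloor t/\nu\rfloor$. Its budget ensures $m\le N-1$. Consider a truncated oracle that answers at level $m$ as follows.

- In $G_j$, including its last coordinate, it replaces $\tau(z_{k-1})$ by zero for $k\ge m+2$.
- In $\Psi$, it deletes the terms $k\ge m+2$ and replaces term $m+1$ by $\psi(z_m)$.

These answers use only $u_1,\dots,u_m$, the first $m$ keys and, for an inner query with index $j$, the vector $s_{m+1,j}$. Reveal this information as the run proceeds.

Call a query, or the output, *regular* if its coordinates satisfy $|z_k|<\rho/4$ for all $k>m$. For an outer query, require also $\|y_{m+1}-y^*_{m+1}\|>\rho/2$. The true and truncated functions agree in a neighborhood of a regular query. So if all queries of the truncated run are regular, the true run coincides with it.

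Condition on the algorithm's random bits and on the information revealed so far in the truncated run. This fixes the next query, which can fail to be regular in two ways.

First, for $k>m$, the vector $u_k$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_m$. Since $\|P\|\le1/\eta$, Chebyshev's inequality gives

$$\Pr(|z_k|\ge\rho/4)\le\frac{16}{\eta^2\rho^2(d-N)}.$$

Second, at least $n_2/2$ of the vectors $s_{m+1,j}$ are unrevealed and still uniform. If $\|y_{m+1}-y_{m+1}^*\|\le\rho/2$, then one of them satisfies

$$\|n_2\,y_{m+1,j}/\alpha-s_{m+1,j}\|^2\le1/2.$$

Its squared projection on the line spanned by $y_{m+1,j}$ is then at least $1/2$. For each $j$, this has probability at most $2/d$ by Markov's inequality.

By a union bound, all queries and the output are regular except with probability at most

$$(Nn_2+q+1)\Big(\frac{16N}{\eta^2\rho^2(d-N)}+\frac{2n_2}d\Big).$$

This is at most $1/4$ for large $d$. A regular output has $z_N<1/4$, and (14) completes the proof. ∎

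**Proof of Theorem 2.** For an integer $N\ge1$, put

$$A=\frac{\epsilon_0}{3N},\qquad r^2=\frac{\epsilon_0}{216\,\mu N^3},\qquad\beta=\frac{B_Gr}C,\qquad\alpha=\min\Big\{1,\frac{L_Gr}{B_G}\Big\}.$$

Take the instance of Lemma 6. Replace $G_j$ by $\beta G_j(\cdot/r)$ and $F$ by $AF(\cdot/\beta)$. The objective becomes $Af(\cdot/r)$, and all partial gradients still equal its gradient.

Since $A/r^2=72\mu N^2$, the new objective is $\mu$-strongly convex and $72C\mu N^2$-smooth. Its gap at the origin is at most $\epsilon_0$. The new Jacobians are bounded by $B_G$ and have Lipschitz constant at most $\alpha B_G/r\le L_G$. The new outer gradient has Lipschitz constant at most $72C^3\mu N^2\sqrt{n_2}/(\alpha B_G^2)$.

By Lemma 1, Assumptions 1–3 therefore hold provided that

$$72CN^2\le\kappa,\qquad 72C^3N^2\sqrt{n_2}\le\frac{\alpha\ell}\mu=\min\Big\{\frac\ell\mu,\ \sqrt{\frac\chi{216N^3}}\Big\}.$$

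For a small absolute constant $c_1$, both conditions follow from

$$N\le c_1\min\Big\{\sqrt\kappa,\ n_2^{-1/4}\sqrt{\ell/\mu},\ (\chi/n_2)^{1/7}\Big\}=c_1\frac{\Gamma(n_2)}{n_2}.$$

Take $C_0=1/c_1$ and $N=\lfloor c_1\Gamma(n_2)/n_2\rfloor\ge1$. Then $N\lfloor n_2/2\rfloor\ge c_1\Gamma(n_2)/6$. With $c_0=c_1/7$, part 4 of Lemma 6 gives a final gap of at least $AN/4=\epsilon_0/12$ with probability at least $3/4$. ∎

## References

Allen-Zhu Z (2017) Katyusha: the first direct acceleration of stochastic gradient methods. STOC.

Allen-Zhu Z (2018) Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization. ICML.

Arjevani Y, Shamir O, Shiff R (2019) Oracle complexity of second-order methods for smooth convex optimization. Mathematical Programming 178.

Carmon Y, Duchi JC, Hinder O, Sidford A (2020) Lower bounds for finding stationary points I. Mathematical Programming 184.

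Kovalev D, Gasnikov A (2022) The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS.

Lan G, Li Z, Zhou Y (2019) A unified variance-reduced accelerated gradient method for convex optimization. NeurIPS.

Lan G, Zhou Y (2018) An optimal randomized incremental gradient method. Mathematical Programming 171.

Lian X, Wang M, Liu J (2017) Finite-sum composition optimization via variance reduced gradient descent. AISTATS.

Lin H, Mairal J, Harchaoui Z (2015) A universal catalyst for first-order optimization. NIPS.

Monteiro RDC, Svaiter BF (2013) An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM Journal on Optimization 23.

Nesterov Y (2004) Introductory Lectures on Convex Optimization. Kluwer.

Nguyen LM, Liu J, Scheinberg K, Takáč M (2017) SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML.

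Palaniappan B, Bach F (2016) Stochastic variance reduction methods for saddle-point problems. NIPS.

Peng Y, Tang Z, Jia W (2026) Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

Shen S, Xu L, Liu J, Guo J, Ling Q (2018) Asynchronous stochastic composition optimization with variance reduction. arXiv:1811.06396.

Wang M, Fang EX, Liu H (2017) Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. Mathematical Programming 161.

Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. NIPS.

Xu Y, Xu Y (2019) Katyusha acceleration for convex finite-sum compositional optimization. arXiv:1910.11217.

Zhang J, Xiao L (2019) A stochastic composite gradient method with incremental variance reduction. NeurIPS.

Zhang J, Xiao L (2020) Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357.

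Zhou D, Gu Q (2019) Lower bounds for smooth nonconvex finite-sum optimization. ICML.

Zhou D, Xu P, Gu Q (2018) Stochastic variance-reduced cubic regularized Newton methods. ICML.

Zhou Q (2026) Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.
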